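# The network maintenance problem with a fixed number of travelling crews: a nearly optimal approximation ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the network maintenance problem, the arcs of a network wear out in proportion to the flow they carry. They are restored by crews that need time to travel between them, and an arc is closed while a crew works on it. Flows and crew routes are chosen together to maximise throughput. Exact algorithms are known for special cases such as a single arc. In this paper, we study arbitrary networks with any number of commodities and arbitrary repair rates and travel times.

Two features make this problem difficult. Firstly, the maintenance work is not given in advance but is created by the flows. Secondly, the condition of each arc is a bounded inventory that is used up and refilled many times, so an exact dynamic program needs one dimension per arc.

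For $n$ initially new arcs, $k$ crews and $T$ periods, we give a deterministic $O(\log^2(nT))$-approximation algorithm. Its run-time is $(nT)^{O(k)}$ times a polynomial in the input length. We then show that the exponent 2 is optimal. Unless NP has quasi-polynomial time algorithms, no quasi-polynomial time algorithm achieves the ratio $\log^{2-\epsilon}n$, even with one crew, one commodity, uncapacitated repair, and all numbers (including $T$) polynomial in $n$. Under the Exponential Time Hypothesis, the exponent $O(k)$ in the run-time cannot be replaced by $o(k)$.

**Keywords:** *Network maintenance, crew routing, approximation algorithms, hardness of approximation*

## 1 INTRODUCTION

Charkhgard et al. (2017) proposed the network maintenance problem to capture three aspects of operating infrastructure: usage causes wear, maintenance resources are scarce, and these resources have to move. Charkhgard et al. (2019) solved the case of one arc with uncapacitated repair, as a step towards more general networks. In this paper, we treat general networks. For every fixed number of crews we determine, under standard complexity assumptions, which power of the logarithm is achievable as an approximation ratio.

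We formalise the problem as follows. A digraph has an arc set $A$ of size $n\ge2$ and a list of origin-destination pairs. A *flow* $\theta$ is a fractional multicommodity flow for these pairs. We write $\theta_a$ for its total amount on arc $a$, and $|\theta|$ for the total amount delivered.

Arc $a$ has capacity $u_a$ per period. Its condition is an inventory that starts at $\sigma_a$, cannot exceed $C_a$, and falls by one per unit of flow. A period of repair closes the arc and adds at most $\rho_a$ to the inventory. These data are integers with $u_a\geq 1$, $1\le\rho_a\le C_a$ and $0\le \sigma_a\le C_a$. The network is *new* if $\sigma=C$, and repair is *uncapacitated* if $\rho=C$.

There are $k$ crews, which may start anywhere. Between repairing $a$ and repairing $b$, a crew needs $d(a,b)$ periods to travel. The travel times are non-negative integers that satisfy $d(a,a)=0$ and the triangle inequality. They need not be symmetric.

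Let $\theta_t$ be the flow in period $t\in[T]=\{1,\dots,T\}$. Let $x_{at}$ be the amount of repair on $a$ in that period, and $s_{at}$ the inventory at its end. The binary variable $y_{ajt}$ indicates that crew $j$ repairs $a$ in period $t$. The problem is

$$
\begin{aligned}
\text{Maximise }\ & \sum_{t\in[T]}|\theta_t| && &(1)\\
\text{subject to: }\ & \theta_{at}\le u_a\Big(1-\sum_{j\in[k]} y_{ajt}\Big) && a\in A,\ t\in[T], &(2)\\
& s_{at}=s_{a,t-1}-\theta_{at}+x_{at} && a\in A,\ t\in[T], &(3)\\
& 0\le x_{at}\le\rho_a\sum_{j\in[k]} y_{ajt} && a\in A,\ t\in[T], &(4)\\
& 0\le s_{at}\le C_a,\quad s_{a0}=\sigma_a && a\in A,\ t\in[T], &(5)\\
& y_{ajt}+y_{bjt'}\le1 && a\ne b,\ j\in[k],\ t\le t'\le t+d(a,b), &(6)\\
& \theta_t\text{ is a flow},\quad y_{ajt}\in\{0,1\} && a\in A,\ j\in[k],\ t\in[T]. &(7)
\end{aligned}
$$

Constraints (2)–(5) impose the single arc model, with a repair rate, on every arc. Constraint (6) gives each crew time to travel. We denote the optimal value by $f$. An algorithm has *ratio* $\alpha$ if it always returns a feasible solution of value at least $f/\alpha$. Logarithms are to base 2 unless stated otherwise.

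Boland et al. (2014a,b) and Abed et al. (2019) schedule arc outages in general networks, but their maintenance jobs are part of the input. The warehouse models of Wolsey and Yaman (2018) have a single inventory. Bosman et al. (2018) route a vehicle that refills many inventories, but at given depletion rates. For the network maintenance problem itself, Charkhgard et al. (2017, 2019) give exact algorithms for a single arc and, under simplifying assumptions, for a path. We know of no earlier approximation guarantee for general networks with travelling crews.

Our problem is also related to the robust path problem, which asks for a path that respects many budgets at once. There, Li et al. (2024) obtain a log-squared ratio in quasi-polynomial time. Bamas et al. (2025) handle general dynamic programs with packing constraints, obtaining polylogarithmic ratios in quasi-polynomial time and ratio $n^\epsilon$ in polynomial time. In these models the budgets are only consumed, whereas ours are refilled and capped.

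For submodular orienteering, Belgi and Nutov (2026) recently obtained a logarithmic ratio in polynomial time, where the recursive greedy method of Chekuri and Pál (2005) needs quasi-polynomial time. Their tool is a search that replaces $O(N\log N)$ earlier choices in $N$ steps. Our Proposition 1 is modelled on this guarantee, and we do not claim the principle as new. We prove it in the abstract form that we need, and combine it with exponential tolls of the kind used in online routing (Aspnes et al., 1997). The new step is to show that, for bounded renewable inventories, the total variation of the tolls controls the loss.

Our lower bound uses a tree of label cover instances, as do Halperin and Krauthgamer (2003). It gains a square-root deviation at each level, an idea used by Carlson et al. (2026) for robust paths. A maintenance schedule can also choose real flow amounts and how much of the tree to visit, and our analysis has to allow for both.

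The rest of the paper has the following structure. Section 2 develops the search. Section 3 proves the ratio $O(\log^2(nT))$ for new networks (Proposition 2). It also treats arbitrary initial inventories when the horizon is at least twice the time $\tau$ allowed for a full overhaul; then $\tau$ replaces $T$ in the ratio and the run-time (Proposition 3). Section 4 proves the nearly matching lower bound (Proposition 4), and shows that the restrictions on the crews and the initial inventories cannot be dropped (Proposition 5). Section 5 concludes.

## 2 SEARCHING A COLOURED TREE

Let $N=2^D$ with $D\ge1$. Consider a rooted tree in which all leaves have depth $N$ and every node has at most $W$ children. The nodes are coloured with at most $W$ colours, and nodes of equal colour have equal depth. The tree may be exponentially large. We learn the children of a node, and their colours, by *expanding* it.

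**Definition 1.** For a set $E$ of nodes, the *game on $E$* starts with a token at the root. The player has two kinds of move.

1. *Jump:* the player moves the token to any node of the same colour. The cost is the distance between the two nodes in the tree.
2. *Advance:* this is allowed only from a node of $E$. An opponent moves the token to a child of its choice.

The game ends when the token reaches a leaf.

We will find a set $E$ of polynomial size on which the player can finish at cost $O(N\log N)$.

Attach a path of $N$ further nodes above the root, so that the game runs from depth $N$ to depth $2N$. Let $\beta\ge2$ be the least power of two with $\beta^D\ge W$, and put
$$B=\beta^D,\qquad R=\beta^{22},\qquad Q_N=B^{10},\qquad Q_{\ell/2}=2RQ_\ell\quad(\ell=N,N/2,\dots,2).$$
Then $\max\{N,W\}\le B\le NW$ and $Q_1\le B^{33}$.

The set of depths $\{N,\dots,2N-1\}$ is a *block*, and so are both halves of any block of length at least 2. For a block $I=\{s,\dots,s+\ell-1\}$, the nodes of depth $s-\ell$ are its *anchors* and those of depth $s+\ell$ are its *exits*. The distance from an anchor to a descendant with depth in $I$ lies between $\ell$ and $2\ell$.

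We keep account of costs by giving the player an integer *credit*, initially $8N$. A jump subtracts its cost, and an advance adds $69D$. An advance from the first half into the second half of a block of length $\ell$ also adds a *bonus* of $8\ell$. The player may discard credit. Over the whole game the player receives
$$8N+69ND+8ND\le85ND. \tag{8}$$
A *position* is a pair $(v,c)$ of a node and a credit. Its *signature* is the pair consisting of the colour of $v$ and the number $c$.

The algorithm maintains *weights* $p(v)\in[0,1]$ such that each node weighs at least as much as its children together. Initially the attached path and the original root have weight 1, and all other nodes have weight 0. The *price* of a node of positive weight is
$$P(v)=\sum_{v'}\big\lceil\log_\beta(1/p(v'))\big\rceil,$$
where the sum is over $v$ and its ancestors.

**Observation 1.** *Prices are non-negative integers, and raising weights never raises a price. Halving a weight raises its term by at most 1. Multiplying it by $R$ lowers its term by 22.*

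The procedure $\mathrm{Search}(I,z,X,F)$ receives a block $I$ of length $\ell$, an anchor $z$ of $I$, a non-empty set $X$ of *requests*, and a set $F$ of signatures. The requests are descendants of $z$ of positive weight with depths in $I$. The call changes weights only at proper descendants of $z$. It either *succeeds* and returns a set $Y$ of exits, or *fails* and returns a set $U$ of positions. Its *size* is $p(z)Q_\ell$. It applies the first applicable rule below.

**Rule 1 (size at most 1).** If some position $(v,P(v))$ with $v\in X$ has its signature outside $F$, fail and return this one position. Otherwise succeed with $Y=\emptyset$.

**Rule 2 ($\ell=1$).** Expand the nodes of $X$, which are children of $z$. Give each of them weight $p(z)/B$, give each of their children weight $p(z)/B^2$, and give all other proper descendants of $z$ weight 0. Succeed, with $Y$ the set of children of the nodes of $X$.

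**Rule 3 ($\ell\ge2$).** Save the current weights as $p^0$. Run the following *round* for the first half $I'$ of $I$, and then for the second half.

1. Replace $p$ by $(p^0+p)/4$ at the proper descendants of $z$. Set $U=\emptyset$. Let $X'$ consist of the requests in $X$ with depth in $I'$ and, in the second round, the exits produced by the first round.
2. Take in turn each anchor $z'$ of $I'$ that has a descendant in $X'$. Save the current weights as $q$. Call Search with $I'$, $z'$, the nodes of $X'$ below $z'$, and $F$ enlarged by the signatures of $U$. On success, move to the next anchor. On failure with set $U'$:
   - (a) Replace $p$ by $(p+q)/2$, add $U'$ to $U$, and add the nodes of $U'$ to $X'$.
   - (b) If $|U|\ge p(z)Q_\ell$, the whole call fails and returns $U$.
   - (c) Otherwise *promote* $z'$: add $(R-1)p(z')$ to the weight of every node strictly between $z$ and $z'$, and multiply the weights of $z'$ and its descendants by $R$. Then repeat Step 2 for $z'$.
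3. The round produces the union of the sets returned by its successful calls.

If both rounds finish, the call succeeds and returns the exits produced by the second round.

**Lemma 1.** *Every call terminates and keeps the weights valid. Let $P$ and $P'$ be the prices before and after the call.*

*(i) Suppose it succeeds. Then $Y$ consists of exits of positive weight below $z$. From any position $(v,c)$ with $v\in X$ and $c\ge P(v)+8\ell$, the player can force one of two outcomes while staying below $z$ and advancing only from expanded nodes: a position with depth in $I$ and signature in $F$; or an advance to a position $(v',c')$ with $v'\in Y$ and $c'\ge P'(v')$, where $c'$ excludes any bonus for this last advance.*

*(ii) Suppose it fails. Then $|U|\ge p(z)Q_\ell$, and the signatures of $U$ are distinct and outside $F$. Every $(v,c)\in U$ has $v$ below $z$ with depth in $I$, $c\ge0$ and $P'(v)\le c+2\ell$.*

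*Proof.* We use induction on $\ell$. Under Rule 1, part (ii) is immediate, and for (i) the player discards credit down to $P(v)$.

Under Rule 2 we have $p(z)>B^{-33}$. Hence every $v'\in Y$ and $v\in X$ satisfy
$$P'(v')\le P(z)+34D+35D\le P(v)+69D,$$
and one advance proves (i).

Now consider a round under Rule 3. A failed call at $z'$ adds at least $p(z')Q_{\ell/2}>0$ positions with new signatures to $U$, so the round terminates. Promotions occur only while $|U|<p(z)Q_\ell$. They therefore add at most $R\,p(z)Q_\ell/Q_{\ell/2}=p(z)/2$ to the total weight of the children of $z$. Step 1 leaves this much room, so the weights remain valid.

Let $v$ lie at distance $r\in[\ell/2,\ell]$ below $z'$. After Step 2(a), its price exceeds the smaller of its prices before and after the failed call by at most $r$. A promotion then lowers it by at least $22r$. Work at $z'$ never raises prices below other anchors. This has two consequences.

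- The price of a node of $X'$ does not increase from the start of one call to the start of the next, until its own anchor succeeds.
- By (ii) for the failed call, the node of a position $(v,c)\in U'$ has price at most $c+2\ell$ after Step 2(a), and at most $c-9\ell$ after the promotion.

If the round stops at Step 2(b), the positions added last thus have price at most $c+2\ell$, and the earlier ones at most $c-8\ell$. This proves (ii).

Suppose the round finishes. Let the player be at a node of $X'$, with credit at least $4\ell$ above its price at the start of its anchor's successful call. The player follows the strategy for that call. If this reaches an exit, the credit covers the exit's price, and that price does not rise during the rest of the round. If it reaches a signature in $F$, we are done.

Otherwise it reaches the signature of some $(v,c)\in U$. The player then jumps to $v$. Both nodes are below $z$, so this costs at most $4\ell$. The player discards credit down to $c-5\ell$, which is still $4\ell$ above the bound $c-9\ell$, and starts again from $v$. At a fixed depth these restarts use strictly decreasing credits from the finite set $U$. Hence there are finitely many of them, and the player ends at a signature in $F$ or at an exit of the round.

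Finally, Step 1 raises the price of a node of $X'$ by at most $4\ell$, measured against either $p^0$ or the weights just before the step. A request from $X$ comes with surplus $8\ell$. An exit of the first round gets surplus $8\ell$ from the bonus. In both cases the required surplus $4\ell$ remains, which proves (i). $\square$

The algorithm makes one initial call. It uses the block of length $N$, the top of the attached path as anchor, the original root as the only request, and as $F$ the set of all signatures with credit above $85ND$.

**Lemma 2.** *The initial call uses $(NW)^{O(1)}$ expansions and bit operations.*

*Proof.* In one round, the anchors of the successful calls have total weight at most $p(z)$. The weights at which failed calls were made and then promoted also sum to at most $p(z)$, by the bound on promotions above. There is at most one further call. So the sizes of the calls made directly by a given call sum to at most $2\cdot3\cdot2R$ times its own size.

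The total size of all calls is therefore at most $(D+1)(12R)^DQ_N=B^{O(1)}$. This bounds the number of calls that use Rule 2 or Rule 3, so only $B^{O(1)}$ nodes are ever generated. A round makes at most one successful call per generated node and at most $Q_\ell+1$ failed calls. Thus the total number of calls is $B^{O(1)}$. The weights are dyadic rationals, and each update adds $O(\log B)$ bits to them. $\square$

**Proposition 1.** *A deterministic algorithm, using $(NW)^{O(1)}$ expansions and bit operations, finds a set $E$ such that the player can finish the game on $E$ at total cost at most $85ND$ against every opponent.*

*Proof.* Let $E$ be the set of nodes expanded during the initial call. At most $W(85ND+1)\le86B^3<Q_N$ signatures with non-negative credit lie outside $F$. By Lemma 1(ii), the call cannot fail.

The original root initially has price 0, so Lemma 1(i) applies to the starting position. By (8), the player never meets a signature in $F$. The player therefore reaches a leaf with non-negative credit, having spent at most $85ND$. $\square$

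## 3 AN APPROXIMATION ALGORITHM

Assume first that the network is new. Let $\mu$ be the maximum value of a flow with $\theta_a\le\min\{u_a,C_a\}$ for all $a$. No period can deliver more than $\mu$, and $f\ge\mu$, so we may assume $\mu>0$. Let $N=2^D$ be the least power of two with $N\ge16nT$, and put
$$\eta=\frac{\mu}{2T},\qquad \varepsilon=\frac1{400D}.$$

The *status* after $t$ periods records, for each crew, the arc and period of its latest repair, if any. By the triangle inequality, $t$ and the status determine which repairs are allowed in period $t+1$.

An *action* consists of an allowed assignment of some crews to distinct arcs, and an integer $i\in\{0,\dots,2T\}$. We require that some flow of value $i\eta$ avoids the assigned arcs and satisfies $\theta_a\le\min\{u_a,C_a\}$ for all $a$. Such a flow is a *candidate* for the action. The available actions do not depend on the inventories.

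**Definition 2.** A *plan* is a sequence of $t\le T$ actions. It is *complete* if $t=T$. A plan has *tolls* $w_a$, initially 1, and counters $V,G,L$, initially 0. Each action updates them as follows.

1. Choose a candidate $\theta$ that minimises $\sum_a w_a\theta_a/C_a$, as a vertex solution of this linear program.
2. For each unassigned arc, multiply $w_a$ by $1+\varepsilon\theta_a/C_a$. Let $g$ be the total increase in tolls.
3. For each assigned arc, replace $w_a$ by $\max\{1,\,w_a(1-\rho_a/(2C_a))\}$. Let $h$ be the total decrease in tolls.
4. Add $i$ to $V$, add $\lceil g\rceil$ to $G$, and add $\lfloor h\rfloor$ to $L$.

The *type* of the plan is $(t,\text{status},V,G,L)$, and its *depth* is $G+L+t$.

**Observation 2.** *Tolls never fall below 1, so every plan has $L\le G$ and $\sum_a(w_a-1)\le G$. An action increases the depth by at least 1, and by at least the $\ell_1$-distance between the old and new toll vectors.*

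**Lemma 3.** *A complete plan of depth at most $N$ yields a feasible solution of value $\varepsilon\eta V/(2D)$.*

*Proof.* Use the crew assignments of the plan, multiply its flows by $\varepsilon/(2D)$, and always repair as much as possible. We claim that throughout,
$$\frac{C_a-s_{at}}{C_a}\le\frac{\ln w_a}{D}.$$
Both sides start at 0. A period of flow preserves the inequality, because $\ln(1+r)\ge r/2$ for $r\in[0,1]$. A repair lowers the left side by $\rho_a/C_a$ or to 0. It lowers $\ln w_a$ by at most $\rho_a/C_a$, because $\ln(1-r/2)\ge-r$ on $[0,1]$, and it leaves $\ln w_a\ge0$. This proves the claim.

By Observation 2, $w_a\le1+G\le N$ at all times. So the right side is at most 1, and no inventory becomes negative. $\square$

The plans form a tree in which the children of a plan are its extensions by one action. Subdivide the edges so that every plan lies at its depth as given in Definition 2. Continue each complete plan by a path, and cut the whole tree off at depth $N$.

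The colour of a node consists of its depth and a type. For a plan, this is its own type. For a subdivision node, it is the type of the plan at the lower end of the edge. For a node below a complete plan, it is the type of that plan. A jump from a plan therefore leads to a plan of the same type. A jump from a subdivision node does not change the type that is reached next.

A plan of depth less than $N$ has total toll at most $2N$, so the counters $G,L$ in all colours are $O(N)$. There are at most $(nT+1)^k$ statuses, and $V\le2T^2$. Thus Proposition 1 applies with $W=(nT)^{O(k)}$. Let $E$ be the set that it provides.

**Lemma 4.** *The set $E$ contains a complete plan with $\eta V\ge f/2$.*

*Proof.* Fix an optimal solution $(\theta^*,x^*,y^*,s^*)$. Define its $t$-th action by its crew assignment in period $t$ and the number $i_t=\lfloor|\theta^*_t|/\eta\rfloor$. A scaled-down copy of $\theta_t^*$ is a candidate for this action. Moreover,
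$$\eta\sum_t i_t\ge f-\mu/2\ge f/2.$$

Let the opponent choose the $t$-th action whenever the player advances from a plan with $t-1<T$ periods. This is possible because jumps preserve the status. Let the player use the strategy of Proposition 1, and suppose that actions $1,\dots,m$ are chosen before the game ends.

Let $w^t$ be the toll vector of the plan to which action $t$ is applied, and let $g_t,h_t$ be the resulting increase and decrease. Jumps preserve the counters. Hence the plan created by action $m$ has
$$V=\sum_{t\le m} i_t,\qquad G=\sum_{t\le m}\lceil g_t\rceil,\qquad L=\sum_{t\le m}\lfloor h_t\rfloor\le G.$$
The token travels a total distance of at most $N+85ND$. By Observation 2,
$$\sum_{t<m}\|w^{t+1}-w^t\|_1\le86ND. \tag{9}$$

Put $e_{at}=(C_a-s^*_{at})/C_a\in[0,1]$, so that $e_{a0}=0$. The choice of the cheapest candidate and the balance equation (3) give
$$\frac{g_t}{\varepsilon}\le\sum_a w^t_a\frac{\theta^*_{at}}{C_a}=\sum_a w_a^t(e_{at}-e_{a,t-1})+\sum_a w_a^t\frac{x^*_{at}}{C_a}. \tag{10}$$
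For each arc, summation by parts shows that
$$\sum_{t\le m}w_a^t(e_{at}-e_{a,t-1})\le w_a^m+\sum_{t<m}(w_a^t-w_a^{t+1})^+=1+\sum_{t<m}(w_a^{t+1}-w_a^t)^+,$$
where $r^+=\max\{r,0\}$. By (9), the first sum on the right of (10) therefore contributes at most $n+86ND$ over all $t\le m$.

An arc repaired in period $t$ loses toll
$$\min\Big\{w^t_a-1,\ \frac{w_a^t\rho_a}{2C_a}\Big\}\ge \frac{w_a^t\rho_a}{2C_a}-\frac12 .$$
So the second sum is at most $2h_t+n$. Since $\sum_t h_t\le L+T\le G+T$, we obtain
$$G\le T+\varepsilon\,(n+86ND+2G+2T+nT)\le \frac N{16}+\frac{87N}{400}+\frac G{200}.$$
Hence $G<0.3N$, and the plan created by action $m$ has depth at most $2G+T<N$.

The token therefore reaches a plan of this type and must advance from one. That plan belongs to $E$. It is complete, since otherwise the opponent would have chosen action $m+1$. $\square$

**Proposition 2.** *For new networks, there is a deterministic algorithm with ratio $1600\log^2(32nT)$. Its run-time is $(nT)^{O(k)}$ times a polynomial in the input length.*

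*Proof.* Compute $E$, choose a complete plan in $E$ with the largest $V$, and apply Lemma 3. By Lemma 4, the value is at least $\varepsilon f/(4D)=f/(1600D^2)$, and $N<32nT$.

An expansion solves one linear program for each crew assignment and each value of $i$. The tolls appear only in the objective, so the chosen vertices have polynomial encoding length, whatever the tolls are. Each toll is a product of at most $T$ factors of polynomial encoding length. The run-time now follows from Proposition 1. $\square$

For long horizons we can remove both the assumption $\sigma=C$ and the polynomial dependence on $T$. Let $f_{\mathrm{new}}(T')$ be the optimal value for the new network with horizon $T'$. Flows and crew assignments remain feasible when the initial inventories are raised, provided that repairs are cut off at $C$. Splitting the horizon into windows gives the following.

**Observation 3.** *For all initial inventories and every $T'\ge1$, we have $f\le\lceil T/T'\rceil f_{\mathrm{new}}(T')$.*

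Define the *overhaul time* as
$$\tau=\sum_{a\in A}\lceil C_a/\rho_a\rceil+(n+1)\max_{a,b}d(a,b).$$
In $\tau$ periods without flow, one crew can restore every arc, and all crews can be ready to start anywhere afterwards.

**Proposition 3.** *If $T\ge2\tau$, then for arbitrary initial inventories a periodic solution of value at least $f/(6400\log^2(32n\tau))$ can be found deterministically. The run-time is $(n\tau)^{O(k)}$ times a polynomial in the input length.*

*Proof.* Apply Proposition 2 to the new network with horizon $\tau$. Alternate an overhaul with the resulting solution, and output one cycle. At least $\lfloor T/(2\tau)\rfloor\ge\lceil T/\tau\rceil/4$ cycles fit into the horizon. Observation 3 gives the bound. $\square$

With uncapacitated repair, $\tau$ depends only on $n$ and the travel times. The run-time in Proposition 3 then depends on $C$ and $T$ only through their logarithms, as it does for a single arc.

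## 4 LIMITS OF APPROXIMATION

A *label cover* instance consists of a regular bipartite graph with $M$ vertices, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labelling of the vertices *satisfies* $e$ if $\pi_e$ maps the label of its left end to the label of its right end. We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

**Theorem 1.** *Given a 3SAT formula of size $m$ and $\delta\in(0,1/2]$, one can construct in time $m^{O(\log(1/\delta))}$ a label cover instance with the following property. If the formula is satisfiable, some labelling satisfies every edge. Otherwise no labelling satisfies more than a $\delta$ fraction of the edges.*

The usual construction is regular on each side. Replacing each vertex by as many copies as there are vertices on the other side makes the two degrees equal, and preserves the best satisfiable fraction.

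Fix an integer $H\ge5$, put $\kappa=64/H^3$, and apply Theorem 1 with $\delta=\kappa^4/16$. We build a rooted *access tree* of height $H$. Every node $\nu$ of depth less than $H$ has a child $(\nu,v,\alpha)$ for each vertex $v$ and label $\alpha$. An edge that enters depth $i$ has length $M^{H-i}$.

We need a small family $\mathcal S$ of sign functions on the pairs (node, label). Number these pairs $1,\dots,J$. For each of the first $\lceil H^6\log J\rceil+1$ primes $q$, and each binary vector $r$ of length $\lceil\log q\rceil$, include both functions
$$j\mapsto\pm(-1)^{\langle r,\ \mathrm{bin}(j\bmod q)\rangle}.$$
Here $\mathrm{bin}$ denotes the binary expansion. The size of $\mathcal S$ is polynomial in $H$ and $\log J$.

**Observation 4.** *If $\zeta\in\mathbb R^J$ has at most $H^3$ non-zero entries, then $\langle\chi,\zeta\rangle\ge\|\zeta\|_2$ for some $\chi\in\mathcal S$.*

Indeed, the product of the differences between the indices in the support is at most $J^{H^6}$. So one of our primes divides none of these differences. For this prime, the average of $\langle\chi,\zeta\rangle^2$ over $r$ equals $\|\zeta\|_2^2$, and both signs are available.

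**Definition 3.** A *test* consists of an edge $e=(v,v')$, with left end $v$, and a function $\chi\in\mathcal S$. The node $(\nu,v,\alpha)$ *passes* the test if $\chi(\nu,\pi_e(\alpha))=1$. The node $(\nu,v',\alpha)$ passes if $\chi(\nu,\alpha)=-1$. No other node passes. A node of depth $i$ *survives* a sequence of $i$ tests if, for each $j\in[i]$, the node of depth $j$ on its root path passes the $j$-th test. Each sequence of $H$ tests defines a *group*, namely the set of leaves that survive it.

**Lemma 5.** *If the formula is satisfiable, the access tree has a rooted subtree of length $HM^H$ with $M^H$ leaves, exactly one of which lies in each group.*

*Proof.* Take a labelling that satisfies every edge. Starting from the root, keep at each node the $M$ children that agree with this labelling. Each level has total length $M^H$. For any test, exactly one of the kept children of a node passes. $\square$

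**Lemma 6.** *Suppose the formula is unsatisfiable. Take a rooted subtree of length $\lambda$, and amounts $\xi_h\ge0$ on the leaves of the access tree that vanish outside this subtree. If $\sum_{h\in g}\xi_h\le1$ for every group $g$, then*
$$\sum_h\xi_h\le\kappa(M^H+\lambda).$$

*Proof.* For a node $\nu$ of depth $i$ in the subtree, define
$$\varphi(\nu)=\frac{(\text{total amount at or below }\nu)-\kappa\cdot(\text{length of the subtree below }\nu)}{M^{H-i}}.$$
Then $\varphi(h)=\xi_h$ at depth $H$. At smaller depths,
$$\varphi(\nu)=\frac1M\sum_{\nu'}\big(\varphi(\nu')-\kappa\big), \tag{11}$$
where the sum is over the children of $\nu$ in the subtree.

Suppose the claim is false, so that $\varphi>\kappa$ at the root. Deleting a non-root node with $\varphi<\kappa$, together with its descendants and their amounts, only increases $\varphi$ at its ancestors. We may therefore assume $\varphi\ge\kappa$ throughout the subtree.

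The *score* of a sequence of tests is the sum of $\varphi$ over its survivors in the subtree. Fix a sequence of fewer than $H$ tests, with score $S$. For an edge $e$, consider the children in the subtree of these survivors whose vertex is an end of $e$. Let $n_e$ be their number and $m_e$ their total $\varphi$.

Appending the test $(e,\chi)$ gives score $m_e/2$ on average over $\chi$. Each vertex is an end of a fraction $2/M$ of the edges, so (11) gives
$$\operatorname{avg}_e\ \tfrac12(m_e-\kappa n_e)=S. \tag{12}$$
Thus some test does not lower the score. Sequences of $H$ tests have score at most 1, and hence so do all sequences. It follows that there are at most $1/\kappa$ survivors, that $m_e\le2$, and that $n_e\le2/\kappa\le H^3$.

Call $e=(v,v')$ *bad* if some survivor $\nu$ has children $(\nu,v,\alpha)$ and $(\nu,v',\pi_e(\alpha))$ in the subtree. For a fixed survivor $\nu$, its children offer at most $2/\kappa$ labels for each vertex. Choosing among them at random satisfies each edge that is bad because of $\nu$ with probability at least $\kappa^2/4$. So the fraction of bad edges is at most $4\delta/\kappa^3=\kappa/4$.

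Now assume $S\ge\kappa$. Every term in (12) lies in $[0,1]$. Hence some edge $e$ that is not bad satisfies $(m_e-\kappa n_e)/2\ge S-\kappa/4>0$. In particular $n_e\ge1$, and so
$$m_e/2\ge S+\kappa n_e/4.$$
Taking $\varphi=0$ outside the subtree, define for each survivor $\nu$ and label $\alpha'$
$$\zeta(\nu,\alpha')=\sum_{\alpha:\ \pi_e(\alpha)=\alpha'}\varphi(\nu,v,\alpha)-\varphi(\nu,v',\alpha'),$$
and let $\zeta$ vanish elsewhere. Appending $(e,\chi)$ gives score $(m_e+\langle\chi,\zeta\rangle)/2$.

Since $e$ is not bad, no cancellation occurs, and $\|\zeta\|_1=m_e$. As $\zeta$ has at most $n_e$ non-zero entries, $\|\zeta\|_2\ge m_e/\sqrt{n_e}\ge 2S/\sqrt{n_e}$. By Observation 4 and the inequality of arithmetic and geometric means, some test gives a score
$$S'\ge S+\frac{\kappa n_e}{4}+\frac{S}{\sqrt{n_e}}\ge S+3\Big(\frac{\kappa S^2}{16}\Big)^{1/3}\ge S+(\kappa S^2)^{1/3}.$$
Write $S=\kappa b^3$ with $b\ge1$. Then $S'\ge\kappa(b^3+b^2)\ge\kappa(b+1/4)^3$. Starting from the empty sequence, after $H$ tests we reach a score of at least $\kappa(1+H/4)^3>1$. This is a contradiction. $\square$

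We now construct the network. It has one origin-destination pair, joined by a series of *stages*, each of which is a bundle of parallel arcs.

- The first stage has one *local arc* for every leaf $h$ of the access tree, located at $h$.
- Each group $g$ has a stage of its own. This stage contains a local arc located at $h$ for every leaf $h\notin g$, and one *main arc*.

All main arcs are located at a *depot*, which is joined to the root of the access tree by an edge of length $M^H$.

Let $n$ be the number of arcs, and put $K=nH^3$ and $\Delta=nK$. Local arcs have $C_a=1$, and main arcs have $C_a=K$. All arcs have $u_a=1$ and $\rho_a=\sigma_a=C_a$. The travel time between two arcs is $\Delta$ times the tree distance between their locations. Finally, let $T_0=3H\Delta M^H$.

There are $m^{O(\log H)}$ tests, so $2^H\le M^H\le n\le m^{O(H\log H)}$. All numbers, including $T_0$, are polynomial in $n$, and so is the time for the construction.

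**Lemma 7.** *Let $T\ge T_0$. If the formula is satisfiable, then $f\ge H^2nT/(6\Delta)$. Otherwise $f\le386\,nT/\Delta$.*

*Proof.* In the satisfiable case, the crew tours the subtree of Lemma 5 from the depot. At each of its leaves $h$, the following is done $K$ times: the crew repairs all arcs located at $h$, and then one unit of flow is sent. This unit uses the main arc in the stages of groups that contain $h$, and the local arc at $h$ in all other stages. Each main arc carries $K$ units per tour and is repaired when the crew returns to the depot.

A tour delivers $KM^H$ units. It takes at most
$$2\Delta(H+1)M^H+K(n+1)M^H+n\le(2H+5)\Delta M^H\le T_0$$
periods. Hence $f\ge\lfloor T/T_0\rfloor KM^H\ge H^2nT/(6\Delta)$.

In the unsatisfiable case, consider any solution with horizon $T_1=\Delta M^H$. If no local arc is repaired, the first stage limits its value to $n$. Otherwise no main arc is repaired, because the depot is too far from every leaf.

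Assign each period to the leaf of the latest repair in or before it, and assign the initial periods to the leaf of the first repair. A *stay* is a maximal interval of periods assigned to one leaf. Distinct leaves are at least $2\Delta$ periods apart, so there are at most $M^H$ stays. The root and the visited leaves span a subtree of length at most $M^H+T_1/\Delta=2M^H$.

Let $r_t$ be the total flow in period $t$ on local arcs that are not located at the assigned leaf. Each such arc carries at most one unit during a stay, so $\sum_t r_t\le nM^H$. Put
$$\xi_h=\frac1K\sum_{t\text{ assigned to }h}\big(|\theta_t|-r_t\big)^+.$$
If $t$ is assigned to a leaf $h\in g$, the main arc of $g$ carries at least $(|\theta_t|-r_t)^+$, because its stage has no local arc at $h$. This arc carries at most $K$ in total, so $\sum_{h\in g}\xi_h\le1$. Lemma 6 now gives
$$f_{\mathrm{new}}(T_1)\le3\kappa KM^H+nM^H=193\,nM^H.$$
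Observation 3 and $\lceil T/T_1\rceil\le2T/T_1$ complete the proof. $\square$

The Exponential Time Hypothesis (ETH) implies that 3SAT formulas of size $m$ cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001).

**Proposition 4.** *Consider new networks that are series of parallel bundles, with one crew, one origin-destination pair, unit capacities, uncapacitated repair, travel times given by a tree, and all numbers (including $T$) polynomial in $n$. For deterministic quasi-polynomial time algorithms on these instances:*

1. *for every $\epsilon>0$, the ratio $\log^{2-\epsilon}n$ is impossible unless every problem in NP can be solved in quasi-polynomial time;*
2. *a ratio $o\big(\log^2n/(\log\log n)^4\big)$ is impossible under ETH.*

*Proof.* Take $T=T_0$. By Lemma 7, a ratio below $H^2/2316$ decides whether the formula is satisfiable. Recall that $H\le\log n=O(H\log H\log m)$.

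For the first claim, take $H=\lceil\log^c m\rceil$ with a constant $c>2/\epsilon$. Then $n$ is quasi-polynomial in $m$, and $\log^{2-\epsilon}n=o(H^2)$.

For the second, suppose the algorithm runs in time $2^{O(\log^c n)}$ with $c\ge1$, and take $H=\lceil m^{1/(2c)}\rceil$. Then $\log n=O(H\log^2H)$. The total run-time is $2^{o(m)}$, and $H^2=\Omega(\log^2n/(\log\log n)^4)$. $\square$

Our last result explains the restrictions in Propositions 2 and 3.

**Proposition 5.** *The following hold for instances in which all numbers (including $T$) are polynomial in $n$.*

1. *Fix $\epsilon\in(0,1)$. For new networks with $k$ part of the input, it is NP-hard to achieve the ratio $T^{1-\epsilon}$. Under ETH, this ratio cannot be achieved in time $\gamma(k)(nT)^{o(k)}$ for any computable function $\gamma$.*
2. *For one crew, with arbitrary initial inventories and no lower bound on $T$, it is NP-hard to decide whether $f>0$.*

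*Proof.* We reduce from the problem of deciding whether $k$ elements can hit every set in a given family. This problem is NP-hard. Under ETH it cannot be solved in time $\gamma(k)m^{o(k)}$, where $m$ is the input size (Chen et al., 2006).

Create one stage for each set, and join the stages in series. A stage has one arc with $u_a=C_a=\rho_a=1$ for each element of its set, located at that element. The travel time is 0 within a location and $\Delta$ between distinct locations.

For the first claim, use $k$ crews, $\sigma=C$ and $T=\Delta=(n+1)^{\lceil2/\epsilon\rceil}$. If a hitting set of size at most $k$ exists, crews stationed at its elements support one unit of flow every $n+1$ periods. If none exists, some stage is never repaired, because each crew works at only one location. Then $f\le n$. The ratio $T^{1-\epsilon}$ separates the two cases.

For the second claim, use one crew, $\sigma=0$, $\Delta=n+1$ and $T=k(n+1)$. The crew has time to repair all arcs at any $k$ locations, leaving one period for flow. It cannot work at $k+1$ locations. So $f>0$ exactly when a hitting set of size at most $k$ exists. $\square$

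## 5 CONCLUSIONS

We considered the network maintenance problem on general multicommodity networks with travelling crews. For new networks and any fixed number of crews, exponential tolls combined with a search that revises earlier decisions give the ratio $O(\log^2(nT))$. The run-time is polynomial in the size of Formulation (1)–(7). For horizons of at least twice the overhaul time, the overhaul time replaces $T$ and the initial inventories may be arbitrary. When $T$ and the other numbers are polynomial in $n$, the ratio is optimal under ETH up to a factor $O((\log\log n)^4)$, already for one crew on a corridor of parallel tracks.

We have not tried to optimise the constants or the degree of the polynomial, and both are far too large for direct use. One open question is whether the same ratio can be achieved in time polynomial in $\log\tau$ rather than $\tau$. Another is which structures of travel times, such as those along a single railway line, allow a constant ratio.

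## REFERENCES

Abed, F., L. Chen, Y. Disser, M. Groß, N. Megow, J. Meißner, A. T. Richter, and R. Rischke (2019). Scheduling maintenance jobs in networks. *Theoretical Computer Science* 754, 107–121.

Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3), 501–555.

Aspnes, J., Y. Azar, A. Fiat, S. Plotkin, and O. Waarts (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM* 44(3), 486–504.

Bamas, É., S. Li, and L. Rohwedder (2025). Randomized rounding over dynamic programs. arXiv:2511.03490.

Belgi, A. and Z. Nutov (2026). Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

Boland, N., T. Kalinowski, H. Waterer, and L. Zheng (2014a). Scheduling arc maintenance jobs in a network to maximize total flow over time. *Discrete Applied Mathematics* 163, 34–52.

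Boland, N., R. Kapoor, S. Kaur, and T. Kalinowski (2014b). Scheduling unit time arc shutdowns to maximize network flow over time: Complexity results. *Networks* 63(2), 196–202.

Bosman, T., M. van Ee, Y. Jiao, A. Marchetti-Spaccamela, R. Ravi, and L. Stougie (2018). Approximation algorithms for replenishment problems with fixed turnover times. In *LATIN 2018*, pp. 217–230.

Carlson, C., Y. Makarychev, and R. Mosenzon (2026). Hardness of approximation for shortest path with vector costs. In *SODA 2026*. arXiv:2510.21058.

Charkhgard, P., T. Kalinowski, and H. Waterer (2017). The network maintenance problem. In *MODSIM2017*, pp. 1302–1308.

Charkhgard, P., T. Kalinowski, and H. Waterer (2019). The network maintenance problem on an arc with uncapacitated repair. In *MODSIM2019*.

Chekuri, C. and M. Pál (2005). A recursive greedy algorithm for walks in directed graphs. In *FOCS 2005*, pp. 245–253.

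Chen, J., X. Huang, I. A. Kanj, and G. Xia (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72(8), 1346–1367.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4), 634–652.

Halperin, E. and R. Krauthgamer (2003). Polylogarithmic inapproximability. In *STOC 2003*, pp. 585–594.

Impagliazzo, R., R. Paturi, and F. Zane (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 512–530.

Li, S., C. Xu, and R. Zhang (2024). Polylogarithmic approximations for robust s-t path. In *ICALP 2024*.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27(3), 763–803.

Wolsey, L. A. and H. Yaman (2018). Convex hull results for the warehouse problem. *Discrete Optimization* 30, 108–120.
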